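\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\ii{\mathrm{i}}
\def\Re{\operatorname{Re}}
\def\Im{\operatorname{Im}}

\begin{document}
\title{Personalised Compliance Control for Ensembles: Exponential Concentration and the Exact Long-Window Delay Margin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the scheme of Ferraro, Zhao, King and Shorten, in which delayed global and personal prices steer stochastic agents towards a target level of compliance. We allow both gains to be of the order of the inverse averaging window, and the delay to be of the order of the window. Below a closed-form delay margin we prove a finite-time sub-Gaussian bound for each agent, with constants independent of the number of agents. The responses may differ between agents, but must be monotone, 1-Lipschitz, saturating and non-degenerate at the target. A small fraction $f$ of malicious agents adds an error $O(f)$. For two or more conditionally independent agents with the original clipped-linear response, the margin is exact in the long-window limit. Fluctuations are Gaussian below it, and even the original Chebyshev-type estimate fails at and above it.
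\end{abstract}

\begin{IEEEkeywords}
Smart Cities, Compliance, Stochastic Approximation, Delay Systems, Absolute Stability.
\end{IEEEkeywords}

\section{Introductory remarks}

The aim of this paper is to determine how much delay a personalised compliance scheme can tolerate. The scheme is due to Ferraro, Zhao, King and Shorten \cite{FZKS}. Each user of a shared asset, say an e-bike battery, stakes a deposit on a distributed ledger and forfeits it on breaking the rules. One part of the deposit reacts to the compliance of the whole population. The other reacts to a moving average $\overline{M_i(k)}$ of the user's own record. Both use old data, because a ledger needs time to confirm transactions. The same scheme has since been applied to mask wearing \cite{mask}.

The main theorem of \cite{FZKS} states that, for an averaging window of order $1/\epsilon$ and a target $Q^*$,
\begin{equation}\label{old}
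\limsup_{k\to\infty}\P\big(|\overline{M_i(k)}-Q^*|>\delta\big)\le B\,\delta^{-2}\epsilon\qquad\text{for all }\delta>0 .
\end{equation}
It assumes that the delay is negligible relative to the window, that the global gain is negligible relative to the personal gain, and that the personal gain is at most the inverse window. Simulations in \cite{FZKS} show that long delays cause oscillations, and guarantees against malicious agents are left there as an open problem.

General results on stochastic approximation do not settle these questions. The classical theory \cite{Borkar,KY} gives concentration and Gaussian limits once the mean dynamics are known to be stable. Wang et al.\ \cite{Wang} prove finite-time Gaussian approximations and tail bounds for contractive recursions without delay. Adibi et al.\ \cite{Adibi} prove mean-square bounds with delay, for a strongly monotone drift and a small product of step size and delay. Because the agents saturate, our drift is neither contractive nor strongly monotone.

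On the deterministic side, the closest work is that of Zhang, Tugal, Carrasco and Heath \cite{ZTCH}. They prove a form of the Kalman conjecture for a single loop made of an integrator, a delay and a non-resonant plant without zeros. This covers one noiseless agent with no global price. Guidotti and Merino \cite{GM} use Popov's criterion to study the maximal range of global stability of another scalar loop. Our problem differs in two respects: the global price introduces a zero, and it couples arbitrarily many nonlinear loops. We use Yakubovich's multipliers for slope-restricted nonlinearities \cite{Yak} (see also \cite{ZF,MR}). The new step is to construct one such multiplier that serves all modes of the ensemble at once, throughout the region of linear stability.

Our contributions are to: (i) replace (\ref{old}) by a finite-time sub-Gaussian bound, uniform in the population size, on compact subsets of that region, for non-degenerate saturating responses and with a small fraction of malicious agents; and (ii) show that for the model of \cite{FZKS} with $n\ge2$ agents, as the window grows, neither the region nor the scale $\sqrt\epsilon$ of the error can be improved.

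\subsection{Paper structure}
Section II describes the model and defines the delay margin. Section III states and proves the two theorems, and Section IV lists what remains open. The lemmas, including the construction of the multiplier, are proved in the Appendix.

\section{Mathematical Framework}

There are $n$ agents, and $M_i(k)\in\{0,1\}$ records whether agent $i$ complies at time $k$. Let $Q^*\in(0,1)$, $\alpha\ge0$, $\beta>0$ and $\gamma\in(0,1)$, and let $m\ge0$ be an integer. The control laws of \cite{FZKS} are
\begin{align}
C(k+1)&=C(k)+\alpha\Big(Q^*-\frac1n\sum_{j=1}^nM_j(k-m)\Big),\nonumber\\
c_i(k+1)&=c_i(k)+\beta\big(Q^*-\overline{M_i(k-m)}\big),\label{laws}\\
\overline{M_i(k+1)}&=\gamma\,\overline{M_i(k)}+(1-\gamma)M_i(k+1).\nonumber
\end{align}
All the $M_i(k)$ are adapted to a filtration $\mathcal F(k)$. The agents in a fixed set $\mathcal D$ behave arbitrarily, and we put $f=|\mathcal D|/n$. The other agents are called \emph{responsive}. They satisfy
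\[
\P\big(M_i(k+1)=1\,|\,\mathcal F(k)\big)=p_i\big(q_i+C(k)+c_i(k)\big),
\]
where $q_i$ is a constant. We call $p_i:\R\to[0,1]$ \emph{$\nu$-admissible} if it is non-decreasing and 1-Lipschitz, and there is $x_i^*$ with $p_i(x_i^*)=Q^*$ and
\begin{equation}\label{adm}
|p_i(x)-Q^*|\ge\nu\,|x-x_i^*|\qquad\text{whenever }0<p_i(x)<1 .
\end{equation}
In particular $p_i(x)\in\{0,1\}$ when $|x-x_i^*|\ge1/\nu$. The \emph{clipped-linear} response $\min\{1,\max\{0,x\}\}$ of \cite{FZKS} is 1-admissible. Any other Lipschitz constant can be absorbed into $\alpha$ and $\beta$.

The price error and compliance error of a responsive agent are
\[
x_i(k)=q_i+C(k)+c_i(k)-x_i^*,\qquad y_i(k)=\overline{M_i(k)}-Q^* .
\]
The initial condition is deterministic. It is \emph{bounded at level $R$} if $|x_i(0)|\le R$ for responsive $i$, and $M_j(k)\in\{0,1\}$, $\overline{M_j(k)}\in[0,1]$ for all $j$ and $-m\le k\le0$.

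We measure the gains and the delay relative to the window:
\[
\epsilon=1-\gamma,\qquad a=\alpha/\epsilon,\qquad b=\beta/\epsilon,\qquad \tau=m\epsilon .
\]
For responses of unit slope, the linearised mean dynamics have the characteristic function $\chi_a$ for the population average and $\chi_0$ for differences between agents, where
\[
\chi_a(s)=s(s+1)+\big(a(s+1)+b\big)e^{-s\tau}.
\]
Let $\Omega$ be the positive root of $\Omega^2(1+\Omega^2)=(a+b)^2+a^2\Omega^2$. We define the \emph{delay margin} $\tau^*$ by
\begin{equation}\label{margin}
T(a,b)=\frac1\Omega\arccos\frac{b}{1+\Omega^2},\qquad \tau^*(a,b)=\min\{T(0,b),\,T(a,b)\},
\end{equation}
and we put $\mathcal S=\{(a,b,\tau):a\ge0,\ b>0,\ 0\le\tau<\tau^*(a,b)\}$.

The zeros of $\chi_a$ are located by the usual crossing argument \cite{CvdD}. They solve $G(s)=-e^{s\tau}$, where $G(s)=(a+b/(1+s))/s$, and for $\tau=0$ they have negative real parts. Since $|G(\ii\omega)|$ strictly decreases for $\omega>0$, they can meet the imaginary axis only at $\pm\ii\Omega$. This first happens at $\tau=T(a,b)$. Every crossing is from left to right, because at a crossing
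\[
\Re\frac{d\tau}{ds}=-\frac1\Omega\,\frac{d}{d\omega}\log|G(\ii\omega)|\Big|_{\omega=\Omega}>0 .
\]
Hence the largest real part of a zero of $\chi_0\chi_a$ has the sign of $\tau-\tau^*(a,b)$.

\section{Theoretical Analysis}

Our main result shows that this local condition controls the nonlinear stochastic ensemble from every bounded initial condition.

\begin{thm}\label{thm1}
Fix $Q^*\in(0,1)$, $\nu\in(0,1]$, $R\ge0$ and a compact set $\mathcal K\subset\mathcal S$. There are $K,\lambda>0$, depending only on these data, with the following property. Suppose that $(a,b,\tau)\in\mathcal K$, the responses are $\nu$-admissible, the initial condition is bounded at level $R$, and $f\le\min\{Q^*,1-Q^*\}$. Then for every $n$, every responsive agent $i$, and all $k\ge0$ and $\delta>0$,
\begin{equation}\label{new}
\P\Big(|\overline{M_i(k)}-Q^*|+|x_i(k)|>\delta+K\big(f+e^{-\lambda\epsilon k}\big)\Big)\le2\exp\Big(-\frac{\delta^2}{K\epsilon}\Big).
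\end{equation}
\end{thm}

The second result shows that the region and the scale in Theorem \ref{thm1} are exact. Write
\[
\mathcal E=\max_i\ \limsup_{k\to\infty}\ \E\,|\overline{M_i(k)}-Q^*| .
\]

\begin{thm}\label{thm2}
Fix $n\ge2$, $Q^*\in(0,1)$ and $R$. Suppose that $\mathcal D$ is empty, all responses are clipped-linear, the $M_i(k+1)$ are independent given $\mathcal F(k)$, and the initial condition is bounded at level $R$. Take a sequence of parameters along which $\epsilon\to0$ and $(a,b,\tau)$ has a finite limit $(a_\infty,b_\infty,\tau_\infty)$ with $b_\infty>0$. Put $\tau^*=\tau^*(a_\infty,b_\infty)$.

\noindent{\bf a)} If $\tau_\infty<\tau^*$ and $\epsilon k/\log(1/\epsilon)\to\infty$, then $\epsilon^{-1/2}(\overline{M_i(k)}-Q^*)$ converges in law to a centred Gaussian with variance
\begin{equation}\label{var}
\frac{Q^*(1-Q^*)}{2\pi}\int_\R\Big(\frac{1-1/n}{|\chi_0(\ii\omega)|^2}+\frac{1/n}{|\chi_{a_\infty}(\ii\omega)|^2}\Big)\omega^2\,d\omega ,
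\end{equation}
where $\chi$ is evaluated at $b_\infty,\tau_\infty$.

\noindent{\bf b)} If $\tau_\infty=\tau^*$, then $\mathcal E/\sqrt\epsilon\to\infty$.

\noindent{\bf c)} If $\tau_\infty>\tau^*$, then $\liminf\mathcal E\log(1/\epsilon)>0$.
\end{thm}

\medskip\noindent{\em Remark:} In the regime of \cite{FZKS} we have $f=0$, $a\to0$, $\tau\to0$ and $b=\beta_0\le1$. The point $(0,\beta_0,0)$ lies in $\mathcal S$ for every $\beta_0>0$. Thus Theorem \ref{thm1} contains (\ref{old}), makes its tail exponential, and removes the restriction on $\beta_0$. In that regime (\ref{var}) equals $Q^*(1-Q^*)/2$. In the other direction, integrating (\ref{old}) over $\delta$ gives $\mathcal E\le2\sqrt{B\epsilon}$. In the setting of Theorem \ref{thm2}, therefore, (\ref{old}) holds with some fixed $B$ if and only if $\tau_\infty<\tau^*$.

\medskip\noindent{\em Remark:} Theorem \ref{thm1} needs no independence between agents. For $f=0$, a union bound shows that after the transient the largest error among $n\ge2$ agents is $O(\sqrt{\epsilon\log n})$ in probability. From (\ref{old}) one obtains only $O(\sqrt{\epsilon n})$.

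\medskip\noindent{\em Remark:} The term of order $f$ is needed when $a>0$. Suppose the agents in $\mathcal D$ never comply. By (\ref{laws}), the others then evolve as an ensemble without malicious agents, with global gain $(1-f)\alpha$ and target $Q^*(a+b)/((1-f)a+b)$. For clipped-linear responses and small $f$, Theorem \ref{thm1} shows that they concentrate at this shifted target.

\subsection{Proof of Theorem \ref{thm1}}

We write each sample path as an exact solution of a forced delay equation, bound the solution by a weighted norm of the forcing, and then estimate the forcing. The letter $K$ and the symbol $O(\cdot)$ denote constants that depend only on $Q^*,\nu,R,\mathcal K$ and may change between lines. Vectors are indexed by the responsive agents, and operations and bounds on them are coordinatewise. We write $\langle v\rangle$ for the mean of the coordinates of $v$, and $\Pi v=\langle v\rangle(1,\dots,1)^T$.

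The first lemma adapts the excursion argument of \cite{FZKS} to coupled agents. It does not assume stability.

\begin{lemma}\label{lemB}
Suppose that the responses are $\nu$-admissible, the initial condition is bounded at level $R$, and $f\le\min\{Q^*,1-Q^*\}$. Then almost surely $|x_i(k)|\le R'$ for all responsive $i$ and $k\ge0$, where $R'$ depends only on $R$, $\nu$ and upper bounds for $a,b,\tau$.
\end{lemma}

Put $\phi_i(x)=p_i(x_i^*+x)-Q^*$ and
\[
\xi_i(k)=M_i(k)-Q^*-\phi_i(x_i(k-1)).
\]
Given $\mathcal F(k-1)$, the variable $\xi_i(k)$ is centred and lies in an interval of length one.

Define $X(\epsilon k)=x(k+1)$ and $Y(\epsilon k)=y(k)$, both of which are $\mathcal F(k)$-measurable. Interpolate linearly, and extend by constants to $t<0$. The coordinates of $X$ and $Y$ are bounded by $K$ and $K$-Lipschitz. Let $\Xi(t)=\xi(k)$ on $(\epsilon(k-1),\epsilon k]$ for $k\ge1$, and $\Xi(t)=0$ for $t\le0$. With $a'=(1-f)a$, equations (\ref{laws}) give, almost everywhere,
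\begin{equation}\label{embed}
\begin{aligned}
\dot X(t)&=-a'\Pi\,[\phi(X)+\Xi](t-\tau)-bY(t-\tau)+O(\epsilon+f),&&t>\tau,\\
\dot Y(t)&=\phi(X(t))+\Xi(t)-Y(t)+O(\epsilon),&&t>0 .
\end{aligned}
\end{equation}

The noise $\Xi$ is not small pointwise, so we filter it. Set
\[
H(t)=\int_{-\infty}^te^{-(t-t')}\Xi(t')\,dt',\qquad \tilde X(t)=X(t)+a'\Pi H(t-\tau),\qquad \tilde Y=Y-H .
\]
Since $\dot H=\Xi-H$, we obtain on the whole real line
\begin{equation}\label{forced}
\begin{aligned}
\dot{\tilde X}(t)&=-a'\Pi\,\phi(\tilde X(t-\tau))-b\tilde Y(t-\tau)+d^1(t),\\
\dot{\tilde Y}(t)&=\phi(\tilde X(t))-\tilde Y(t)+d^2(t),
\end{aligned}
\end{equation}
where
\begin{equation}\label{dbound}
|d^1_i(t)|+|d^2_i(t)|\le K\big(\epsilon+f+\mathbf 1_{t\le\tau}+|H_i(t-\tau)|+|\langle H(t-\tau)\rangle|+|\langle H(t-2\tau)\rangle|\big).
\end{equation}
The functions $\tilde X,\tilde Y$ are Lipschitz and bounded by $K$. By (\ref{adm}), $|\phi_i(x)|\ge\min\{\nu|x|,Q^*,1-Q^*\}$. Hence, for some $\nu'>0$ depending only on the data,
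\begin{equation}\label{sector}
|\phi_i(\tilde X_i(t))|\ge\nu'|\tilde X_i(t)|\qquad\text{for all }i,t .
\end{equation}

We study (\ref{forced}) in the frequency domain. For $\ell(u)=\kappa_0+\kappa_1u$ and $\omega\ne0$, let
\begin{equation}\label{defF}
N_a(\omega)=e^{-\ii\omega\tau}\Big(a+\frac{b}{1+\ii\omega}\Big),\qquad
F_a(\omega)=\Re\Big[\big(\ell(\omega^2)+\ii\omega\big)\Big(1+\frac{N_a(\omega)}{\ii\omega}\Big)\Big].
\end{equation}

\begin{lemma}\label{lemM}
For every $(a,b,\tau)\in\mathcal S$ there are $\kappa_0,\kappa_1,\sigma>0$ such that
\[
F_{a'}(\omega)\ge\sigma\,\ell(\omega^2)\qquad\text{for all }\omega\neq0\text{ and all }a'\in[0,a].
\]
Finitely many triples $(\kappa_0,\kappa_1,\sigma)$ suffice for all points of $\mathcal K$.
\end{lemma}

The same $\ell$ must serve both $F_0$ and $F_{a'}$, because $\phi$ acts agent by agent and so mixes the eigenspaces of $\Pi$. To state the consequence of Lemma \ref{lemM}, we use the notation
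\[
(u,v)=\int_\R\langle u(t)v(t)\rangle\,dt,\qquad \|v\|^2=(v,v),\qquad \|v\|_1^2=\|v\|^2+\|\dot v\|^2 .
\]

\begin{lemma}\label{lemI}
There are $K,\lambda>0$, depending only on $\mathcal K$ and $\nu'$, such that the following holds in every dimension. Let $(a,b,\tau)\in\mathcal K$ and $a'\in[0,a]$, and let the $\phi_i$ be non-decreasing and 1-Lipschitz with $\phi_i(0)=0$. If bounded Lipschitz functions $\tilde X,\tilde Y$ satisfy (\ref{forced}) and (\ref{sector}), then for every $t_0$ the weight $w(t)=e^{-\lambda|t-t_0|}$ satisfies
\[
\|w\tilde X\|_1+\|w\tilde Y\|_1\le K\big(\|wd^1\|+\|wd^2\|\big).
\]
\end{lemma}

We defer the three lemmas to the Appendix and finish the proof of the theorem. Take $t_0=\epsilon k$ and apply Lemma \ref{lemI} twice. The first application, to the whole ensemble, bounds $\|w\tilde X\|$. The second is to coordinate $i$ alone, viewed as a one-dimensional system with global gain zero and forcing
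\[
\big(d_i^1-a'\langle\phi(\tilde X(t-\tau))\rangle,\ d_i^2\big).
\]
Translation by $\tau$ changes $w$ by a bounded factor, so the extra forcing has weighted norm at most $K\|w\tilde X\|$. A scalar function satisfies $|v(t_0)|\le\|v\|_1$. Therefore
\[
|\tilde X_i(t_0)|+|\tilde Y_i(t_0)|\le K\big(\|wd_i^1\|+\|wd_i^2\|+\|wd^1\|+\|wd^2\|\big).
\]
Now use (\ref{dbound}), $\langle H\rangle^2\le\langle H^2\rangle$ and $\|w\mathbf 1_{t\le\tau}\|\le Ke^{-\lambda t_0}$. This gives the pathwise bound
\begin{equation}\label{path}
|x_i(k)|+|y_i(k)|\le K\big(f+e^{-\lambda\epsilon k}+\epsilon+W\big),
\end{equation}
where
\[
4W^2=H_i(t_0)^2+\langle H(t_0-\tau)^2\rangle+\lambda\int_\R w^2\big(H_i^2+\langle H^2\rangle\big)\,dt .
\]

Each $H_j(t)$ is a linear combination of the $\xi_j(l)$ with deterministic coefficients. By the Cauchy--Schwarz inequality their squares sum to at most $\epsilon/2$. Hoeffding's lemma, applied conditionally, gives $\E e^{\vartheta H_j(t)}\le e^{\vartheta^2\epsilon/16}$ for real $\vartheta$. Averaging over a centred Gaussian $\vartheta$ of variance $1/\epsilon$ yields
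\[
\E\exp\big(H_j(t)^2/(2\epsilon)\big)\le(8/7)^{1/2}.
\]
Since $\lambda\int w^2=1$, the variable $W^2$ is an average of the $H_j(t)^2$ under a deterministic probability measure. By Jensen's inequality it obeys the same bound. Thus
\[
\E\exp\big((\epsilon+W)^2/(4\epsilon)\big)\le e^{1/2}(8/7)^{1/2}<2 .
\]
Markov's inequality and (\ref{path}) now give (\ref{new}).\hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}

Here constants may also depend on $n$, and $|\cdot|$ is the Euclidean norm. By Lemma \ref{lemB}, $X$ is uniformly bounded in all three cases. Let $\iota(t)$ be the indicator of the event $\max_j|X_j(t)|>\min\{Q^*,1-Q^*\}$. Off this event $\phi(X(t))=X(t)$. So for $t>0$, (\ref{embed}) becomes
\begin{equation}\label{lin}
\dot X(t)=-\big[a\Pi(X+\Xi)+bY\big](t-\tau)+r^1(t),\qquad \dot Y=X+\Xi-Y+r^2,
\end{equation}
with $|r(t)|\le K(\epsilon+\iota(t)+\iota(t-\tau)+\mathbf 1_{t\le\tau})$.

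Let $\Gamma$ be the fundamental matrix of (\ref{lin}). We use two standard facts about linear retarded equations \cite{HVL}. First, $\Gamma$ depends continuously on $(a,b,\tau)$, uniformly on bounded time intervals. Second, if all characteristic roots have negative real parts, then $\Gamma$ and $\dot\Gamma$ decay exponentially, uniformly for nearby parameters. The characteristic roots of (\ref{lin}) are the zeros of $\chi_0\chi_a$.

Let $t_0=\epsilon k_0$ and $t_1=t_0+L$, where $L$ is a multiple of $\epsilon$. Variation of constants gives
\begin{equation}\label{voc}
Y(t_1)=Y^0+\int_{t_0}^{t_1}\mathbf h(t_1-t)\,\Xi(t)\,dt+O\Big(\int_{t_0}^{t_1}|\Gamma(t_1-t)|\,|r(t)|\,dt\Big).
\end{equation}
The term $Y^0$ collects the history and the noise up to $t_0$, and is $\mathcal F(k_0)$-measurable. The kernel is $\mathbf h=h_0(I-\Pi)+h_a\Pi$, where $h_a$ has Laplace transform $s/\chi_a(s)$. Each row of $\mathbf h$ has squared norm $(1-1/n)h_0^2+h_a^2/n$.

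We also need a conditional form of the martingale central limit theorem. Let $g:[t_0,t_1]\to\R^n$ be deterministic, with $\sup|g|$ and $\int|\dot g|^2$ bounded along the sequence. Suppose that $\int|g|^2\to\Sigma<\infty$ and $\int|g|^2\,\E|X|\to0$. Then $\mathcal M=\epsilon^{-1/2}\int g\cdot\Xi$ satisfies, for each real $\vartheta$,
\begin{equation}\label{clt}
\E\big[e^{\ii\vartheta\mathcal M}\,|\,\mathcal F(k_0)\big]\to e^{-\vartheta^2Q^*(1-Q^*)\Sigma/2}\qquad\text{in }L^1 .
\end{equation}
To see this, write $\mathcal M=\sum_lg_l\cdot\xi(l)$, where $|g_l|=O(\sqrt\epsilon)$ and $\sum|g_l|^2\to\Sigma$. Conditional independence and Taylor's formula give
\[
\E\big[e^{\ii\vartheta g_l\cdot\xi(l)}\,|\,\mathcal F(l-1)\big]=e^{-\vartheta^2Q^*(1-Q^*)|g_l|^2/2}+O\big(|g_l|^2(\sqrt\epsilon+|x(l-1)|)\big).
\]
Now condition successively from the last index to the first. The expected errors sum to $o(1)$, which proves (\ref{clt}).

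\medskip\noindent{\em Part (a).} Take $t_0=0$ and $t_1=\epsilon k$. Theorem \ref{thm1} applies for small $\epsilon$ and gives
\[
\E\iota(t)\le K\big(e^{-\lambda t}+e^{-1/(K\epsilon)}\big),\qquad \E|X(t)|\le K\big(e^{-\lambda t}+\sqrt\epsilon\big).
\]
As $\Gamma$ decays exponentially, the first and last terms of (\ref{voc}) have expected size $O(\epsilon+e^{-t_1/K})=o(\sqrt\epsilon)$. Apply (\ref{clt}) to the $i$th row of $\mathbf h(t_1-t)$. Plancherel's theorem identifies the limiting variance as (\ref{var}).

\medskip\noindent{\em Preparation for (b) and (c).} For each $\epsilon$ choose $t_0>\tau$ so large that $\E|Y_j(t)|\le\mathcal E+\epsilon$ for all $j$ and all $t\ge t_0-\tau$. Let $\mathcal I=[t_0-\tau,t_1]$. We claim that if $L\ge1$ and $(\mathcal E+\epsilon)L\to0$, then
\begin{equation}\label{stay}
\sup_{\mathcal I}|X|\to0\qquad\text{in probability.}
\end{equation}
All limits in the following argument are in probability. We have $\int_{\mathcal I}|Y|\to0$, and so $\sup_{\mathcal I}|Y|\to0$ because $Y$ is Lipschitz. Since $\epsilon L\to0$, Doob's inequality shows that the integrals of $\Xi$ over subintervals of $\mathcal I$ tend to zero uniformly. By the second equation of (\ref{embed}), so do the integrals of $\phi(X)$. Since $\phi(X)$ is Lipschitz, $\sup_{\mathcal I}|\phi(X)|\to0$, and (\ref{stay}) follows.

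It follows from (\ref{stay}) that $\sup_{\mathcal I}\E|X|\to0$, and that $r=O(\epsilon)$ on $[t_0,t_1]$ with probability tending to one.

\medskip\noindent{\em Part (b).} Suppose $\mathcal E\le B\sqrt\epsilon$ along a subsequence, and let $L$ tend to a fixed $L_0>1$. For $\vartheta=1/(2B+2)$ we have $|\E\exp(\ii\vartheta Y_i(t_1)/\sqrt\epsilon)|\ge1/2$. Comparing this with (\ref{voc}) and (\ref{clt}) shows that, at the limiting parameters,
\[
\vartheta^2Q^*(1-Q^*)\int_0^{L_0}\big((1-1/n)h_0^2+h_{a_\infty}^2/n\big)\,dt\le2\log2 .
\]
Since $L_0$ is arbitrary, both kernels lie in $L^2(0,\infty)$. Their Laplace transforms are therefore $O((\Re s)^{-1/2})$ in the right half-plane. But one of these transforms has a pole on the imaginary axis, which is a contradiction.

\medskip\noindent{\em Part (c).} Suppose $\mathcal E\log(1/\epsilon)\to0$ along a subsequence. By Hurwitz's theorem, for $a'=0$ or $a'=a$ the function $\chi_{a'}$ has a zero $z$ that converges to a point with positive real part. Choose a fixed real unit vector $v$ with $a\Pi v=a'v$. The standard projection onto this unstable mode is
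\[
\zeta(t)=v\cdot\Big(X(t)+(z+a'e^{-z\tau})Y(t)-\int_{t-\tau}^te^{z(t-\tau-t')}\big[a'(X+\Xi)+bY\big](t')\,dt'\Big).
\]
It is uniformly bounded, and $\zeta(t_0)$ is $\mathcal F(k_0)$-measurable. From (\ref{lin}) and $\chi_{a'}(z)=0$ we get
\[
\dot\zeta=z(\zeta+v\cdot\Xi)+O(|r|).
\]
Take $L=\log(1/\epsilon)/\Re z+O(\epsilon)$, so that (\ref{stay}) applies and $e^{-zL}\zeta(t_1)=O(\epsilon)$. Integrating, we find that with probability tending to one
\[
\frac{\zeta(t_0)}z+\int_{t_0}^{t_1}e^{-z(t-t_0)}\,v\cdot\Xi(t)\,dt=O(\epsilon).
\]
Let $g(t)=\Re(e^{-z(t-t_0)})\,v$, for which $\Sigma>0$. Then $\mathcal M+\epsilon^{-1/2}\Re(\zeta(t_0)/z)\to0$ in probability. By (\ref{clt}), however, the characteristic function of this variable at $\vartheta=1$ has modulus at most $e^{-Q^*(1-Q^*)\Sigma/2}+o(1)$. This contradiction completes the proof.\hfill$\square$

\section{Conclusions}

For the scheme of \cite{FZKS} with at least two agents and a long averaging window, the delay that can be tolerated is asymptotically $\tau^*(a,b)/(1-\gamma)$ steps. Below this margin each agent's error is sub-Gaussian on the scale $\sqrt{1-\gamma}$ after a transient, whatever the population size. Three questions remain. Our constants have not been computed, so the theorems give no numerical guarantee at a given $\gamma$. Responses that never saturate, and delays that vary between agents, are not covered. Finally, above the margin we have shown that the mean error decays at best logarithmically, but not that it stays bounded away from zero.

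\appendix

\subsubsection{Proof of Lemma \ref{lemB}}
We first bound the difference $\Delta=x_i-x_j$ of two responsive agents. The global price cancels, leaving
\[
\Delta(k+1)=\Delta(k)-\beta(y_i-y_j)(k-m).
\]
If $\Delta(k)\ge2/\nu$, then $x_i(k)\ge1/\nu$ or $x_j(k)\le-1/\nu$. In either case $M_i(k+1)\ge M_j(k+1)$ almost surely. Consider a maximal run of such times, starting at $k_1$. During the run $(y_i-y_j)(k)\ge-\gamma^{k-k_1}$, so $\Delta$ exceeds $\Delta(k_1)$ by at most $\beta(m+1/\epsilon)=b(\tau+1)$. Also $\Delta(k_1)\le\max\{2R,2/\nu+b\}$. Hence all differences are bounded by $R_1=2R+2/\nu+b(\tau+2)$.

Next consider a maximal run, starting at $k_1$, during which $x_i(k)\ge R_1+1/\nu$. Every responsive agent complies at the step following each time in the run. At that step the population average is at least $1-f\ge Q^*$. Also $y_i(k)\ge-\gamma^{k-k_1}$ during the run. So $x_i$ exceeds $x_i(k_1)$ by at most
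\[
\alpha(m+1)+b(\tau+1)\le(a+b)(\tau+1),
\]
while $x_i(k_1)\le R_1+1/\nu+a+b$. The lower bound is symmetric and uses $f\le Q^*$.\hfill$\square$

\medskip
\subsubsection{Proof of Lemma \ref{lemM}}
The function $F_{a'}/\ell=1+\Im N_{a'}/\omega+\Re N_{a'}/\ell$ is affine in $(a',b)$, so it suffices to treat $a'=0$ and $a'=a$. It extends continuously to $\omega=0$ and is jointly continuous in $\omega$ and the parameters. When $\kappa_1>0$ it tends to 1 as $|\omega|\to\infty$, uniformly for bounded parameters. A triple that works at one point of $\mathcal S$ therefore works nearby, after halving $\sigma$. The last assertion of the lemma thus follows from the first by compactness.

If $\tau=0$, take $\ell(u)=(1+u)/b$. Then $F_{a'}=\ell-1+a'+1/\ell\ge\ell/2$.

From now on $\tau>0$. We replace $\omega$ by $\omega/\tau$ and multiply $N$, $\ell$ and $F$ by $\tau$. This preserves the form of $\ell$ and the formula for $F$ in (\ref{defF}), now with
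\[
N(\omega)=e^{-\ii\omega}\Big(A+\frac B{\tau+\ii\omega}\Big),\qquad (A,B)=(a\tau,b\tau^2).
\]
Suppose for the moment that $T(a,b)=\tau$. Then $N(\theta)=-\ii\theta$ at $\theta=\Omega\tau\in(0,\pi/2)$. Writing $s=\sin\theta$ and $c=\cos\theta$, this says that
\begin{equation}\label{crit}
A=\theta s-\tau c,\qquad B=(\tau^2+\theta^2)c .
\end{equation}
We call (\ref{crit}) the \emph{critical pair} of angle $\theta$. The condition $A\ge0$ means $\theta\ge\theta_0$, where $\theta_0\tan\theta_0=\tau$. For $\theta\in[\theta_0,\pi/2)$ define
\begin{equation}\label{Lam}
V_\theta=c+\frac{\tau s}\theta,\qquad \rho=\frac{\theta(\theta-sc)}{s^2},\qquad \mu=\frac{s^2(\tau^2+\theta^2)}{\theta^2(1+V_\theta^2)},\qquad \Lambda(\theta)=\mu\rho+(1-\mu)\tau .
\end{equation}
Expansion and the Cauchy--Schwarz inequality give
\begin{equation}\label{mu}
\theta^2(1+V_\theta^2)=s^2(\tau^2+\theta^2)+2\theta^2cV_\theta\le2(\tau^2+\theta^2),\qquad\text{so}\qquad s^2/2\le\mu\le1 .
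\end{equation}

\begin{lemma}\label{lemC}
{\bf a)} The function $\Lambda$ is strictly increasing on $[\theta_0,\pi/2)$, and $0<\Lambda(\theta_0)<\tau$. Moreover $\Lambda(\theta)/\theta^2<\Lambda(\theta_0)/\theta_0^2$ for $\theta>\theta_0$.

\noindent{\bf b)} Let $\theta\in[\theta_0,\pi/2)$. If $0<\kappa_0\le\tau$, $\kappa_1\ge0$ and $\ell(\theta^2)=\Lambda(\theta)$, then $F\ge0$ at all frequencies for the critical pair of angle $\theta$.
\end{lemma}

We assume Lemma \ref{lemC} for now, and let $(a,b,\tau)\in\mathcal S$. The function $T(\eta a,\eta b)$ is continuous in $\eta$ and tends to zero as $\eta\to\infty$, and the same holds with $a=0$. So there are $\eta_0,\eta_1>1$ with
\[
T(0,\eta_0b)=T(\eta_1a,\eta_1b)=\tau .
\]
The first of these critical pairs has angle $\theta_0$. If $a>0$, the second has an angle $\theta_1>\theta_0$. If $a=0$, we choose any $\theta_1\in(\theta_0,\pi/2)$.

Let $\ell$ be the line through $(\theta_0^2,\Lambda(\theta_0))$ and $(\theta_1^2,\Lambda(\theta_1))$. By part (a), $\kappa_1>0$ and $0<\kappa_0<\tau$. By part (b), $F\ge0$ for both critical pairs. Dividing a pair by $\eta$ replaces $F$ by $(1-1/\eta)\ell+F/\eta$. Lemma \ref{lemM} follows with $\sigma=1-1/\min\{\eta_0,\eta_1\}$.\hfill$\square$

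\medskip
\subsubsection{Proof of Lemma \ref{lemC}}
Put $v(t)=\theta\sin\theta t-\tau\cos\theta t$ on $[0,1]$. This function increases from $-\tau$ to $A\ge0$, and $\int_0^1v=1-V_\theta$.

\medskip\noindent{\em Part (a).} Let $\psi=2\arctan(\tau/\theta)-\theta$. Direct expansion gives
\begin{equation}\label{three}
\Lambda=\frac{\theta^2(\theta-sc)+2\tau\theta c^2+\tau^2(\theta+sc)}{\theta(1+V_\theta^2)}
=2\,\frac{\tau+\int_0^1v^2}{1+V_\theta^2}
=\theta\,\frac{\theta+c\sin\psi}{1+c\cos\psi}.
\end{equation}
With $t$ uniform on $[0,1]$, the middle expression reads
\[
\frac\Lambda2=\frac{\tau+(1-V_\theta)^2}{1+V_\theta^2}+\frac{\operatorname{Var}v}{1+V_\theta^2}.
\]
The quantity $V_\theta$ is positive and strictly decreasing in $\theta$, with $V_{\theta_0}=1/\cos\theta_0$. Hence $V_\theta-1/V_\theta\le\sin\theta_0\tan\theta_0<\tau$. The derivative of the first fraction with respect to $V_\theta$ has the sign of $V_\theta^2-\tau V_\theta-1$, which is negative. So the first fraction strictly increases with $\theta$.

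For the second fraction we use
\[
\operatorname{Var}v=\theta^2\operatorname{Var}(\sin\theta t)+2\tau\theta\operatorname{Cov}(\sin\theta t,-\cos\theta t)+\tau^2\operatorname{Var}(\cos\theta t).
\]
For increasing functions $g_1,g_2$ with means $\bar g_1,\bar g_2$ on $[0,\theta]$,
\[
\frac d{d\theta}\big[\theta\operatorname{Cov}(g_1(\theta t),g_2(\theta t))\big]=(g_1(\theta)-\bar g_1)(g_2(\theta)-\bar g_2)\ge0 .
\]
Thus the first two terms of $\operatorname{Var}v$ increase with $\theta$. So does the third, because $|\cos\theta t-\cos\theta t'|=|\int_t^{t'}\theta\sin\theta r\,dr|$ increases with $\theta$. This proves that $\Lambda$ is strictly increasing.

At $\theta_0$ we have $\psi=\theta_0$, so $\Lambda(\theta_0)=\theta_0(\theta_0+sc)/(1+c^2)$. This is positive, and it is less than $\theta_0s/c=\tau$ because $\theta_0c<s$. Finally, (\ref{three}) gives
\[
\frac\Lambda{\theta^2}-1=\frac{\theta^{-1}\sin\psi-\cos\psi}{1/c+\cos\psi},
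\]
which is positive at $\theta_0$. For $\theta>\theta_0$ we have $-\pi/2<\psi<\theta_0$. If $\psi\le0$, the fraction is negative. If $\psi>0$, its numerator is smaller and its denominator larger than at $\theta_0$. This proves (a).

\medskip\noindent{\em Part (b).} The function $F$ is even, so let $\omega>0$. We regard everything as a function of $u=\omega^2$, and a prime denotes $d/du$. Put
\[
D=\frac{\sin\omega}\omega,\qquad V=\cos\omega+\tau D,\qquad g=\frac{\tau-\ell}{\tau^2+u}.
\]
Then
\[
g'=-\frac{\tau-\kappa_0+\kappa_1\tau^2}{(\tau^2+u)^2}\le0,\qquad 1-\tau g=\frac{u+\tau\ell}{\tau^2+u}>0,
\]
and
\begin{equation}\label{Fexp}
F=\ell+(A+Bg)\cos\omega-\big(A\ell+B(1-\tau g)\big)D .
\end{equation}
We treat three ranges of $\omega$ in turn.

\medskip\noindent{\em The range $0<\omega\le\pi$.} Consider the positive integrals
\[
I_c=\int_0^1\cos(\theta t)\frac{\sin\omega t}\omega\,dt,\qquad I_s=\int_0^1\theta\sin(\theta t)\frac{\sin\omega t}\omega\,dt .
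\]
They satisfy $(u-\theta^2)I_c=1-\theta sD-c\cos\omega$ and $(u-\theta^2)I_s=\theta^2cD-\theta s\cos\omega$. Together with (\ref{crit}) and (\ref{Fexp}), these identities give the factorisation
\[
F=(\theta^2-u)J,\qquad J=I_s-\ell I_c+c\,gV .
\]
At $u=\theta^2$ we have $I_c=s^2/(2\theta^2)$, $I_s=\rho I_c$ and $V=V_\theta$. By (\ref{Lam}) and (\ref{mu}), the hypothesis $\ell(\theta^2)=\Lambda(\theta)$ says exactly that $J(\theta^2)=0$. We will show that $J'<0$ at every zero of $J$ in $(0,\pi^2)$. Then $\theta^2$ is the only such zero, and $F\ge0$ on the present range.

The logarithmic $u$-derivative of $\sin(\omega t)/\omega$ is $-r(t)$, where
\[
r(t)=\frac{1-\omega t\cot\omega t}{2u}
\]
is positive and increasing in $t$. Take expectations under the density on $[0,1]$ proportional to $\cos\theta t\,\sin\omega t$. Then
\[
(I_s/I_c)'=-\operatorname{Cov}\big(\theta\tan\theta t,\,r(t)\big)<0,\qquad \big(\log(D/I_c)\big)'=\E\,r(t)-r(1)<0 .
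\]
Moreover
\begin{equation}\label{Jratio}
\frac J{I_c}=\Big(\frac{I_s}{I_c}-\ell\Big)+c\,g\,(\tau+\omega\cot\omega)\frac D{I_c}.
\end{equation}
Let $u$ be a zero of $J$. There are three cases.

If $g\ge0$ and $V\ge0$ at $u$, then the last term of (\ref{Jratio}) is a product of non-negative factors with non-positive derivatives. Hence $J'<0$.

If $g\ge0$ and $V<0$ at $u$, then $\omega>\pi/2>\theta$, and so $g(\theta^2)\ge0$. The last term of (\ref{Jratio}) is non-negative at $\theta^2$ and non-positive at $u$, while the first term strictly decreases. Hence $J(u)<0$, and this case cannot occur.

If $g<0$ at $u$, we use another form of $J$. Let
\[
I_v=\int_0^1v(t)\frac{\sin\omega t}\omega\,dt=I_s-\tau I_c,\qquad U=1-\int_0^1v(t)\cos\omega t\,dt .
\]
Integration by parts gives $U=cV+uI_c+\tau I_s$, and therefore
\[
\frac J{1-\tau g}=\frac g{1-\tau g}\,U+I_v .
\]
We have $U\ge c>0$, since $\int_0^1\theta\sin\theta t\cos\omega t\,dt\le1-c$ and $\int_0^1\cos\theta t\cos\omega t\,dt=cD+I_s>0$. So $I_v>0$ at the zero. Let $t_*\in(0,1]$ be the zero of $v$. Since $v$ is negative before $t_*$ and positive after it,
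\[
U'=\int_0^1\frac t2\,v(t)\frac{\sin\omega t}\omega\,dt\ge\frac{t_*}2I_v>0,\qquad
-I_v'=\int_0^1r(t)v(t)\frac{\sin\omega t}\omega\,dt\ge r(t_*)I_v>0 .
\]
The factor $g/(1-\tau g)$ is negative and non-increasing, so again $J'<0$.

\medskip\noindent{\em The range $\pi\le\omega\le2\pi$.} Here $D\le0$, so (\ref{Fexp}) gives $F\ge\ell-|A+Bg|$. The function $\ell-A-Bg$ is non-decreasing, and at $\omega=\pi$ it equals $F\ge0$. Also $\ell+A+Bg\ge\ell\,(1-B/(\tau^2+u))\ge0$ by (\ref{crit}). Hence $F\ge0$.

\medskip\noindent{\em The range $\omega\ge2\pi$.} By (\ref{defF}), $F\ge\ell-|N|\sqrt{1+\ell^2/u}$. The function $|N|^2=A^2+B(B+2A\tau)/(\tau^2+u)$ equals $\theta^2$ at $u=\theta^2$. Consequently
\begin{equation}\label{Nbd}
|N|^2\le\theta^2\le\frac u{16},\qquad |N|^2\le A^2+\theta^2\frac{\tau^2+\theta^2}{\tau^2+4\pi^2}.
\end{equation}
By the first bound, it suffices to prove $|N|^2\le\frac{15}{16}\ell^2$.

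We begin with a lower bound on $\ell$. If $\rho\le\tau$, then $\ell\ge\Lambda(\theta)\ge\rho$. If $\rho>\tau$, then $\kappa_0\le\tau$, (\ref{mu}) and $s/\theta\ge2/\pi$ give
\[
\ell-\tau\ge\frac u{\theta^2}\big(\Lambda(\theta)-\tau\big)=\frac{u\mu}{\theta^2}(\rho-\tau)\ge8(\rho-\tau).
\]
In both cases $\ell\ge\rho+7(\rho-\tau)_+$.

Next we bound $A$. The ratio
\[
\frac{\theta s-\rho c}\rho=\frac{s-\theta c}{\theta-sc}=\frac{\int_0^\theta t\sin t\,dt}{\int_0^\theta2\sin^2t\,dt}
\]
increases with $\theta$, because $t/\sin t$ is increasing. At $\pi/2$ it equals $2/\pi$. Therefore
\[
A=(\theta s-\rho c)+c(\rho-\tau)\le\frac2\pi\rho+(\rho-\tau)_+\le\frac2\pi\,\ell .
\]

For the last term of (\ref{Nbd}), note that $\theta\ge\frac\pi2(1-c)$ by concavity of the cosine. With the Cauchy--Schwarz inequality this gives
\[
\theta^2s^2+4\pi^2c^2=\theta^2+(4\pi^2-\theta^2)c^2\ge\frac{\pi^2}4\big((1-c)^2+15c^2\big)\ge\frac{\pi^2}4\cdot\frac{15}{19}(1+c)^2 .
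\]
We also have $\tau\le\theta s/c$, and $\rho\ge\theta^2/(1+c)$ because $s\le\theta$. Hence
\[
\theta^2\frac{\tau^2+\theta^2}{\tau^2+4\pi^2}\le\frac{\theta^4}{\theta^2s^2+4\pi^2c^2}\le\frac4{\pi^2}\cdot\frac{19}{15}\,\rho^2 .
\]
Altogether $|N|^2\le\frac{136}{15\pi^2}\,\ell^2<0.92\,\ell^2<\frac{15}{16}\ell^2$, which proves (b).\hfill$\square$

\medskip
\subsubsection{Proof of Lemma \ref{lemI}}
We return to the original units. Let $0<\lambda\le1$. The constants $K$ in this proof do not depend on $\lambda$ or on the dimension. Put
\[
\mathsf x=w\tilde X,\qquad \mathsf y=w\tilde Y,\qquad \mathsf u=w\phi(\tilde X),\qquad \mathcal N=\|\mathsf x\|_1+\|\mathsf y\|_1+\|\mathsf u\|_1<\infty,
\]
and let $\Delta=\|wd^1\|+\|wd^2\|$. We have $|\dot w|\le\lambda w$ and $|w(t)-w(t-\tau)|\le K\lambda w(t-\tau)$. So (\ref{forced}) gives
\begin{equation}\label{weighted}
\dot{\mathsf x}(t)=-a'\Pi\mathsf u(t-\tau)-b\mathsf y(t-\tau)+\mathsf e^1(t),\qquad \dot{\mathsf y}=\mathsf u-\mathsf y+\mathsf e^2,
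\end{equation}
where $E=\|\mathsf e^1\|+\|\mathsf e^2\|\le\Delta+K\lambda\mathcal N$. By (\ref{sector}), $\|\mathsf x\|\le\|\mathsf u\|/\nu'$. The second equation of (\ref{weighted}) bounds $\|\mathsf y\|_1$, and the first then bounds $\|\dot{\mathsf x}\|$. Thus
\begin{equation}\label{Nu}
\mathcal N\le K\big(\|\mathsf u\|_1+E\big).
\end{equation}

Take $\kappa_0,\kappa_1,\sigma$ from Lemma \ref{lemM}, and consider Yakubovich's quadratic form
\[
\mathcal Q=\kappa_0(\mathsf u,\mathsf x-\mathsf u)+(\mathsf u,\dot{\mathsf x})+\kappa_1(\dot{\mathsf u},\dot{\mathsf x}-\dot{\mathsf u}).
\]
We first bound $\mathcal Q$ from below in the time domain. Its first term is non-negative. For the second, let $\Phi_i(x)=\int_0^x\phi_i\in[0,x^2/2]$. Integration by parts gives
\[
(\mathsf u,\dot{\mathsf x})=\int w\dot w\,\big\langle\tilde X\phi(\tilde X)-2\Phi(\tilde X)\big\rangle\,dt\ge-\lambda\|\mathsf x\|^2 .
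\]
For the third, the derivative of $\phi_i(\tilde X_i)$ lies between $0$ and $\dot{\tilde X}_i$ almost everywhere. So this term is non-negative apart from the contributions containing $\dot w$, which are $O(\lambda\mathcal N^2)$. Hence
\begin{equation}\label{Qlow}
\mathcal Q\ge-K\lambda\mathcal N^2 .
\end{equation}

For an upper bound, take unitary Fourier transforms and choose an eigenbasis of $\Pi$ that is orthonormal for the inner product $\langle uv\rangle$. By (\ref{weighted}), each coordinate satisfies
\[
\ii\omega\hat x=-N\hat u+\hat e,\qquad N\in\{N_0,N_{a'}\},\qquad |\hat e|\le|\hat e^1|+b|\hat e^2| .
\]
It contributes to $\mathcal Q$ the integral of
\[
q(\hat x,\hat u)=\Re\big[(\ell+\ii\omega)\hat x\,\overline{\hat u}\big]-\ell|\hat u|^2 .
\]
For a pair that satisfies the equation with $\hat e=0$, Lemma \ref{lemM} gives $q=-F|\hat u|^2\le-\sigma\ell|\hat u|^2$. When $|\omega|\ge1$ we apply this to the pair $(\hat x-\hat e/(\ii\omega),\hat u)$. When $0<|\omega|<1$ we have $|N|\ge b/2$, and we apply it to $(\hat x,\hat u-\hat e/N)$. In both cases
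\[
q(\hat x,\hat u)\le-\sigma\ell|\hat u|^2+K|\hat e|\big(|\hat x|+\sqrt{1+\omega^2}\,|\hat u|+|\hat e|\big).
\]
Integrating and summing over the coordinates yields $\mathcal Q\le-\|\mathsf u\|_1^2/K+KE(\mathcal N+E)$. Combining this with (\ref{Nu}), (\ref{Qlow}) and $E\le\Delta+K\lambda\mathcal N$, we obtain
\[
\mathcal N^2\le K\big(\lambda\mathcal N^2+\Delta\mathcal N+\Delta^2\big).
\]
Finally fix $\lambda$ so that $K\lambda\le1/2$. Then $\mathcal N\le K\Delta$, as required.\hfill$\square$

\end{document}
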